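# Non-Uniqueness of Frictionless Water Hammer at the Onset of Column Separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** water hammer, column separation, entropy solutions, non-uniqueness, p-system, residual certificates

## ABSTRACT

Residual certificates for penstock transients assume that the pressure stays above the vapour pressure. This paper asks whether the equations still determine the transient once that limit is reached. For the frictionless one-dimensional system with the pressure cut off at the vapour pressure, we prove that in general they do not. We construct $C^\infty$, purely liquid data whose solution is smooth and unique until the first instant of cavitation, and then branches into an infinite-dimensional family of bounded global solutions. Every member satisfies all convex entropy inequalities. The same branching occurs in a horizontal penstock started from steady flow and driven by a smooth valve law, provided that the Joukowsky rise exceeds half the static margin over vapour pressure and the static head exceeds about one atmosphere. Two solutions with identical valve records then have peak pressures that differ by any prescribed amount less than one third of that margin. The proof rests on an exact formula showing that the opening and collapse of a cavity loses one derivative. The backward evolution through a cavity is therefore compact, and infinitely many cavities accumulating at one point can carry information that is absent from the data. The data are specially designed. Nothing is claimed for generic valve laws or for the system with friction.

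## NOMENCLATURE

| Symbol | Definition |
|---|---|
| $p,\ q,\ \alpha$ | nondimensional head above vapour pressure, discharge and void |
| $r=q+p,\ \ l=q-p$ | right-going and left-going Riemann invariants |
| $\xi=t-x,\ \ \eta=t+x$ | characteristic coordinates |
| $s,\ D(s)$ | discharge and lifetime of a cavitated section |
| $X(s),\ Y(s)$ | characteristic coordinates of a closing front |
| $p_0,\ p_a$ | static and atmospheric values of $p$ |
| $\tau(t)$ | valve opening relative to its initial value |

## 1. INTRODUCTION

A state estimator for a penstock matters most in the events that can break the conduit. Among the worst is column separation, in which a downsurge reaches the vapour pressure and the resulting cavity later collapses.

Salem and Saif [1] bound the error of a physics-informed estimator by its residuals in the water hammer equations. Their assumption A5 excludes column separation, and they describe the obstacle as one of representation, since cavities produce jumps that a smooth network fits poorly. If that were the only obstacle, a discontinuous ansatz with weak residuals and entropy penalties should extend the certificate.

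There is a prior question. A residual bound implies that two states with zero residual coincide, so it can exist only where solutions are unique. We show that uniqueness fails in the basic frictionless model of vaporous cavitation. It fails for smooth data, at the first moment of cavitation, and it affects the peak pressure.

### 1.1. Contributions

1. **Branching from smooth data.** For suitable $C^\infty$ liquid data, the frictionless cavitating system has an infinite-dimensional family of bounded solutions satisfying every convex entropy inequality (Theorem 5).

2. **The time of branching is optimal.** A uniformly continuous liquid solution with a positive margin over vapour pressure is unique among all bounded entropy solutions, cavitating or not (Proposition 1). The solutions of Theorem 5 separate in every neighbourhood of the first point where the margin vanishes.

3. **An undetermined peak pressure.** In a horizontal frictionless penstock with $2p_a<p_0<2$, a single smooth valve law admits one solution with peak at most $\frac53p_0$ and another with peak at least $(2-\varepsilon)p_0$ (Corollary 6). No residual certificate can cover all smooth valve laws in this model.

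### 1.2. Organisation

Section 2 discusses earlier work and Section 3 states the model. Section 4 solves the interaction of two pulses and inverts it. Section 5 proves the main results, Section 6 describes their limits, and Section 7 concludes. Two supporting arguments are in Appendix A.

## 2. RELATED WORK

**Cavitating transients.** The engineering models of column separation are described by Wylie and Streeter [2] and reviewed by Bergant et al. [3], who discuss the short pressure pulses that follow collapse. The cut-off pressure law goes back to Kennard [4], who identified the supersonic breaking fronts and subsonic closing fronts used in Section 4.1. It is the limiting case of the bilinear fluid of Bleich and Sandler [5].

**Uniqueness in one space dimension.** With a strictly convex entropy, Lipschitz solutions are unique among bounded entropy solutions [6]. Strictly hyperbolic systems also have a uniqueness theory for solutions of small total variation [7]. Recent counterexamples use convex integration. Chen, Vasseur and Yu [8] construct non-unique continuous solutions without imposing an entropy inequality. Krupa [9] obtains non-uniqueness under the energy inequality for Riemann data of a p-system with non-convex pressure. Lorent and Peng [10] reach genuinely nonlinear pressure laws, again with Riemann data and one entropy.

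The present result has smooth data, a convex pressure law, all convex entropies and solutions that are piecewise continuous off a single characteristic. It uses no convex integration. Our system loses strict hyperbolicity inside cavities, so it does not settle the corresponding question for gas dynamics. To our knowledge, non-uniqueness has not previously been proved for this cavitation model.

**Accumulating events.** Two ideas are borrowed. The first is that infinitely many impacts accumulating just after an initial instant can destroy uniqueness. This is known for particles under unilateral constraints [11, 12, 13] and for multidimensional sticky particles [14]. The second is to obtain several solutions from the unstable directions of a self-similar one, as in Jia and Šverák [15]. Here the instability comes from a loss of derivatives, and no eigenvalue has to be located.

## 3. PROBLEM FORMULATION

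### 3.1. Governing System

We use the nondimensional variables of [1] for a horizontal conduit without friction, and measure the head $p$ from the vapour pressure. Allowing a void $\alpha$ to open at zero pressure gives

$$(p-\alpha)_t+q_x=0,\qquad q_t+p_x=0,\qquad p\ge0,\quad \alpha\ge0,\quad p\alpha=0. \tag{1}$$

With $v=\alpha-p$ this is the p-system with the convex pressure law $p=\max(-v,0)$. We consider it on the line and in the penstock $0<x<1$, where

$$(p,q,\alpha)|_{t=0}=(p_0,1,0),\qquad p(0,t)=p_0,\qquad q(1,t)=\tau(t)\sqrt{\frac{p(1,t)-p_a}{p_0-p_a}}. \tag{2}$$

### 3.2. Characteristic Structure and Admissibility

The two equations in (1) say that the forms $r\,d\xi+\alpha\,dx$ and $l\,d\eta+\alpha\,dx$ are closed. In the liquid, $r$ depends only on $\xi$ and $l$ only on $\eta$, and the constraint $p\ge0$ reads $r\ge l$. We call $r=r^0(\xi)$, $l=l^0(\eta)$, $\alpha=0$ the *acoustic solution* with waves $r^0,l^0$.

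An *entropy solution* is a bounded weak solution of (1) such that, for every convex $F$,

$$\big(F(r)+F(l)\big)_t+\big(F(r)-F(l)\big)_x\le0 \tag{3}$$

in distributions, with the initial data included in the usual way. Quadratic $F$ gives the energy inequality.

Up to affine functions, (3) contains every convex $C^1$ entropy. Indeed, an entropy has the form $F(r)+G(l)$ in the liquid and is affine in $v$ for $v>0$. Convexity forces its slope in $v$ to be constant there, so $F-G$ is affine.

Entropy solutions are preserved by translations and dilations of space-time, by multiplying $(p,q,\alpha)$ by a positive constant, and by adding a constant to $q$. They are also preserved by the reflection $(x,q)\mapsto(-x,-q)$, which exchanges $\xi$ with $\eta$ and $r$ with $-l$.

### 3.3. The Single-Phase Regime

**Proposition 1.** Let $r^0,l^0$ be bounded and uniformly continuous, and suppose that the acoustic solution has $\inf p>0$ on $\mathbb R\times[t_0,T]$. Then it is the only entropy solution on this strip with its initial data.

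*Proof.* Take $F(s)=\frac12|s-\kappa|$ in (3) and subtract the first equation of (1). This gives $e_t+f_x\le0$, where

$$e=\alpha+(\kappa-r)^++(l-\kappa)^+,\qquad f=(\kappa-r)^+-(l-\kappa)^+.$$

Since $|f|\le e$, if $e$ vanishes initially on an interval then it vanishes on the characteristic triangle above that interval. There $\alpha=0$, so the solution is acoustic. By uniform continuity and the positive margin, every interval of some fixed length, at any time in $[t_0,T]$, admits a constant $\kappa$ with $l\le\kappa\le r$ for the acoustic solution. Finitely many time steps complete the proof. ■

## 4. METHOD

### 4.1. A Single Cavity

Call a bounded function $r$ a *trough over* $[m,M]$ if the following hold.

- There is a continuous $\xi:[m,M]\to\mathbb R$, of class $C^1$ on $(m,M)$, with $\xi'<0$ and $r(\xi(s))=s$ on $(m,M)$.
- To the left of $\xi(M)$ one has $r\ge M$.
- To the right of $\xi(m)$, $r$ is continuous, nondecreasing, greater than $m$ and eventually greater than $M$.

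An upward jump at $\xi(m)$ is allowed. Call $l$ a *crest over* $[m,M]$ if $-l$ is a trough over $[-M,-m]$, and write $\eta(s)$ for its rising branch. Both are low-pressure pulses.

When they meet, the acoustic pressure reaches zero on the spacelike curve $(\xi(s),\eta(s))$. Given lifetimes $D(s)$, we place a cavity on the set of points $(\xi(s)+d,\ \eta(s)+d)$ with $0<d<D(s)$, and set there

$$p=0,\qquad q=s,\qquad \alpha=\frac{2d}{\eta'(s)-\xi'(s)}.$$

Since $2x=\eta(s)-\xi(s)$, we have $q_t=0$ and $\alpha_t=q_x$. Thus (1) holds in the cavity, and (3) holds there with equality. The state is continuous across the opening curve.

The cavity closes along $(X,Y)=(\xi+D,\eta+D)$. By the two closed forms of Section 3.2, the jump conditions there are $(r-s)X'=(l-s)Y'=\frac12\alpha(Y'-X')=D$. The adjacent liquid state must therefore be

$$r=s+D/X',\qquad l=s+D/Y'. \tag{4}$$

On an arc with $0<X'<Y'$, condition (3) reads

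$$F(l)\,Y'\le F(r)\,X'+F(s)\,(Y'-X').$$

This is Jensen's inequality, because (4) gives $lY'=rX'+s(Y'-X')$. Arcs with $X'<Y'<0$ are admissible by reflection.

**Lemma 2.** Let $r$ be a trough and $l$ a crest over $[m,M]$, with $\inf(\eta'-\xi')>0$. For $m<s<M$ define $D_r,D_l>0$ by

$$\int_{\xi(s)}^{\xi(s)+D_r}(r-s)\,d\xi=0,\qquad \int_{\eta(s)}^{\eta(s)+D_l}(l-s)\,d\eta=0. \tag{5}$$

Then $D_r$ increases, $D_l$ decreases, and they agree at exactly one level $c$. The choice $D=\min(D_r,D_l)$ gives an entropy solution with incoming waves $r,l$. The outgoing waves differ from the incoming ones only on $Y([m,c])$ and $X([c,M])$. There they are given by (4), have the same integrals as the incoming waves, and satisfy

$$s<l^{\rm out}(Y(s))<r(X(s))\quad(s<c),\qquad l(Y(s))<r^{\rm out}(X(s))<s\quad(s>c).$$

*Proof.* As a function of its upper limit, the first integral in (5) is negative up to $\xi(m)$, convex afterwards, and unbounded above. It therefore has one zero $X>\xi(m)$, and $r(X)>s$. Differentiation gives $(r(X)-s)X'=D_r$. Hence $X'>0$, the first relation in (4) holds, and $D_r$ increases strictly from $D_r(m)=0$. By reflection, $D_l$ decreases strictly to $D_l(M)=0$.

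Thus $0<X'<Y'$ for $s<c$ and $X'<Y'<0$ for $s>c$. The cavity is a curvilinear triangle, which each characteristic meets in at most one segment. Left-going characteristics leave through the first closing arc and right-going ones through the second. Assigning them the values (4) satisfies the jump and entropy conditions and gives the stated bounds.

It remains to check $r\ge l$ in the liquid. This is immediate before the opening curve, and wherever $\xi\le\xi(M)$ or $\eta\le\eta(m)$. At a point with $\eta=Y(s)$, $s<c$ and $\xi>X(s)$, we have $r\ge r(X(s))>l^{\rm out}$. The other side is symmetric. Where $\xi>X(c)$ and $\eta>Y(c)$, we have $r>c>l$.

Finally, for $s\le c$,

$$\int_{\eta(m)}^{Y(s)}l^{\rm out}=\int_{\eta(m)}^{\eta(s)}l+sD(s),$$

because both sides vanish at $s=m$ and have derivative $sY'+D$. At $s=c$ the right side equals $\int_{\eta(m)}^{Y(c)}l$ by (5). The argument for $r$ is the same. ■

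On the arc $s>c$, (4) can be written as

$$\frac1{s-r^{\rm out}}=\frac1{s-l}+\frac{\eta'-\xi'}{D}. \tag{6}$$

The outgoing value depends on the incoming slope. This is the loss of a derivative.

### 4.2. Passing a Profile from One Wave to the Next

Let $S=[\frac1{10},\frac34]$, and let $\mathcal V$ be the Banach space of $C^2$ functions on $\mathbb R$ supported in $S$. For $\phi\in\mathcal V$ with $1+\phi''>0$, we say that a bounded function $r$ *carries* $\phi$ if:

**W1.** $r\ge\frac34$ for $\xi\le-\frac34$, and $r(-s-\phi'(s))=s$ for $0<s\le\frac34$.

**W2.** On $(0,\infty)$, $r$ is continuous, positive and nondecreasing, and $\int_0^\xi r=\frac{99}2\xi^2$ for $\frac1{100}\le\xi\le\frac1{10}$.

Such a function is a trough over $[0,M]$ for every $0<M\le\frac34$.

Let $(\mu,\nu)$ lie in a small neighbourhood of $(\frac56,\frac56)$ or of $(\frac65,\frac65)$. Put $\gamma=\frac{10}9$ and define $k,c>0$ by

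$$\mu=(k+\gamma)c,\qquad \mu\nu=(k+2\gamma)c^2.$$

These depend smoothly on $(\mu,\nu)$. At the two base points $k=\frac59$, and $c=\frac12$ and $c=\frac{18}{25}$ respectively. The rescaling

$$(\mathcal Rl)(\xi)=1-\nu^{-1}\,l\big(\mu(1+\xi)\big)$$

turns crests into troughs. A *blank* is a smooth crest $l$ over $[0,\max l]$ such that:

**B1.** $l(\eta)=\eta/k$ on $[0,kc]$.

**B2.** $|l-c|<\frac1{100}$ on $[kc,\mu]$, this interval contains the maximum, and $\int_{kc}^{\mu}(l-c)=0$.

**B3.** $\mathcal Rl$ satisfies W2.

Appendix A.1 constructs blanks whose derivatives are bounded uniformly in $(\mu,\nu)$. The next proposition says that a fixed blank can be made to carry any small profile, by a suitable choice of the trough that it meets.

**Proposition 3.** For some $\delta_0>0$ there is a map $\Phi$ from

$$\mathcal U=\{\psi\in\mathcal V:\ \|\psi\|_{C^1}<\delta_0,\ 1+\psi''>0\}$$

to $\mathcal V$, jointly $C^1$ in $(\psi,\mu,\nu)$, with $\Phi(0)=0$ and

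$$\|\Phi(\psi)-\Phi(\tilde\psi)\|_{C^2}\le C\|\psi-\tilde\psi\|_{C^1}\qquad\text{whenever }\|\tilde\psi\|_{C^2}\le\tfrac12. \tag{7}$$

If a trough carrying $\Phi(\psi)$ meets a blank, then $\mathcal Rl^{\rm out}$ carries $\psi$, and $r^{\rm out}\ge c-\frac1{100}$ everywhere. The wave $l^{\rm out}$ depends only on $\Phi(\psi)$, the blank and the restriction of $r$ to $(0,\infty)$.

*Proof.* *The required lifetime.* Define a convex curve $\Lambda(\eta)$ parametrically by

$$\eta=\mu\big(z-\psi'(1-z)\big),\qquad \Lambda=\mu\nu\big(\tfrac12z^2-\psi(1-z)-z\psi'(1-z)\big).$$

Its slope is $\nu z$. Hence $\mathcal R\Lambda'$ takes the value $u=1-z$ at $-u-\psi'(u)$, as W1 requires.

For $s\in S$ consider $\Gamma(z)=\Lambda-s\eta+\frac12ks^2$, for which

$$\Gamma'(z)=\mu(\nu z-s)\big(1+\psi''(1-z)\big).$$

When $\psi=0$, $\Gamma$ vanishes at $z=s/c$. Since $\nu/c$ is close to $\frac53$, we have $\nu z-s>\frac1{20}$ for $|z-s/c|\le\frac1{100}$. For small $\delta_0$, $\Gamma$ therefore has exactly one zero $z(s)$ in this interval. Put $Y(s)=\eta(z(s))$ and $D(s)=Y(s)-ks$. Differentiating $\Gamma=0$ in $s$ gives

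$$Y'=\frac{D}{\nu z-s}. \tag{8}$$

Wherever $1-s/c$ is outside the interior of $S$, we have $z=s/c$ and $D=\gamma s$. This includes $[\frac1{10},\frac c4]$ and the point $s=c$.

The composition $(\psi,z)\mapsto\psi'(1-z)$ is $C^1$ from $\mathcal V\times C^0(S)$ to $C^0(S)$. By the implicit function theorem, $z$ and $Y$ are $C^1$ functions of $(\psi,\mu,\nu)$ with values in $C^0(S)$. By (8) so is $Y'$. Thus $D$ is a $C^1$ function of $(\psi,\mu,\nu)$ with values in $C^1(S)$.

Replacing $\tilde\psi$ by $\psi$ changes $\Gamma$ by $O(\|\psi-\tilde\psi\|_{C^1})$, and $\tilde\Gamma'$ is bounded below when $\|\tilde\psi\|_{C^2}\le\frac12$. So $z$, $Y$ and, by (8), $Y'$ change by the same order:

$$\|D-\tilde D\|_{C^1(S)}\le C\|\psi-\tilde\psi\|_{C^1}. \tag{9}$$

*The trough that produces it.* Suppose that $r$ carries $\phi$, and put $a=\frac12s^2+\phi$. Then $\xi(s)=-a'(s)$ and

$$\int_{\xi(s)}^X(r-s)=\int_0^Xr-a-sX.$$

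For $s\in S$ and small $\phi$, W2 shows that the positive zero is

$$Z(s,a)=\frac{s+\sqrt{s^2+198a}}{99}.$$

Indeed, this number is close to $s/9$ and so lies in $(\frac1{100},\frac1{10})$. Hence $D_r=a'+Z(s,a)$.

We therefore solve

$$a'=D(s)-Z(s,a)\ \text{ on }S,\qquad a(\tfrac1{10})=\tfrac1{200}.$$

For $D=\gamma s$ the solution is $\frac12s^2$, and the map $D\mapsto a$ is smooth from $C^1(S)$ to $C^2(S)$ near this point. Set $\Phi(\psi)=\chi\cdot(a-\frac12s^2)$, where $\chi$ is a fixed smooth cutoff equal to $1$ for $s\le0.74$ and to $0$ for $s\ge\frac34$. This function vanishes on $[\frac1{10},\frac c4]$, so it extends by zero to an element of $\mathcal V$. Estimate (7) follows from (9). In particular $1+\Phi(\psi)''>0$ if $\delta_0$ is small.

*The collision.* Let a trough carrying $\Phi(\psi)$ meet a blank. Then $D_r=D$ on $[\frac1{10},0.74]$. By B2, $D_l(c)=\mu-kc=\gamma c=D_r(c)$, so $c$ is the level of Lemma 2. By B1, (4) and (8), $l^{\rm out}(Y(s))=\nu z(s)$ for $\frac1{10}\le s\le c$. On this range $u=1-z$ covers $[0,\frac34]$ and some larger values.

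For $s<\frac1{10}$ we have $Y'=X'+1+k>1+k$ and $D_r\le\frac19$. Therefore

$$l^{\rm out}\le\frac1{10}+\frac1{9(1+k)}<0.18<\frac\nu4.$$

For $\eta<0$ we have $l^{\rm out}=l\le0$. Together these facts give W1 for $\mathcal Rl^{\rm out}$. The blank is unchanged for $\eta>Y(c)=\mu$, so B3 gives W2.

The bound on $r^{\rm out}$ follows from Lemma 2 and B2. The last assertion holds because $l^{\rm out}$ is determined by the blank and by $D_r$ on $[0,c]$. ■

Since the collision recovers $\psi$ from $\Phi(\psi)$, the map $\Phi$ is injective.

### 4.3. Infinite Chains

Let $\vartheta_n=6$ for even $n$ and $\vartheta_n=5$ for odd $n$. Define length and amplitude scales

$$\ell_n=\vartheta_n\,n^{-2},\qquad w_n=\vartheta_n\,e^{-\sqrt n}.$$

The pairs $(\mu_n,\nu_n)=(\ell_{n-1}/\ell_n,\ w_{n-1}/w_n)$ tend to $(\frac56,\frac56)$ along even $n$ and to $(\frac65,\frac65)$ along odd $n$. Let $\Phi_n$ be the corresponding maps.

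A *chain* is a sequence $(\phi_n)_{n\ge N}$ in $\mathcal U$ with $\phi_n=\Phi_n(\phi_{n-1})$ for $n>N$. Larger $n$ will mean earlier time. The zero sequence is a chain, and the gain of a derivative in (7) produces many more.

**Lemma 4.** For every sufficiently large even $N$:

(a) there is a family of chains whose first terms form a Lipschitz graph over a ball in a closed subspace of $\mathcal V$ of finite codimension;

(b) for every $\delta\in(0,1)$ there is a chain with $1+\phi_N''(\frac12)\le2\delta$.

The proof is in Appendix A.2.

## 5. THEORETICAL ANALYSIS

### 5.1. Non-Uniqueness from Smooth Data

**Theorem 5.** Let $p_0>0$ and $0<\varepsilon<\frac12$. There exist $r^0,l^0\in C^\infty(\mathbb R)$, equal to $p_0$ and $-p_0$ respectively outside a compact set, with $-\varepsilon p_0\le r^0\le p_0$ and $-p_0\le l^0\le0$, such that the following hold for system (1).

(i) The acoustic solution has $p>0$ for $t<0$. It is the only entropy solution on $\mathbb R\times[-1,0)$ with its data at $t=-1$.

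(ii) It has a family of extensions to entropy solutions on $\mathbb R\times[-1,\infty)$, indexed by a ball in an infinite-dimensional Banach space. Any two differ in every neighbourhood of the origin.

(iii) It has two extensions whose outgoing right-going waves satisfy, respectively,

$$\inf r^{\rm out}\ge-\tfrac13p_0\qquad\text{and}\qquad\operatorname*{ess\,inf}r^{\rm out}\le-(1-\varepsilon)p_0.$$

All these extensions satisfy $-p_0\le l\le r\le p_0$, have compactly supported $\alpha$, and are piecewise continuous away from the ray $x=t\ge0$.

The data will contain an infinite train of crests. A main cavity opens at the origin, and its closing front emits one trough between each two crests. Each wave takes part in two collisions. It receives a profile in the first and passes a profile on in the second. There is no earliest collision, so every chain is compatible with the same data.

*Proof.* Fix a large even $N$, and then a small $\delta>0$. The symbol $o(1)$ denotes quantities that tend to zero as $N\to\infty$, uniformly in $n\ge N-2$, in $\delta$ and in the chain.

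**Step 1: the waves.** Define levels $b_n=-\sum_{j\ge n}(-1)^jw_j$. Then

$$b_n\sim-\sqrt n\,e^{-\sqrt n},\qquad w_n=o(|b_n|),\qquad b_{n+2}-b_n=\big(\tfrac16+o(1)\big)w_n\ \ (n\text{ even}). \tag{10}$$

By scaling we may assume that $p_0=-4b_{N-2}$.

*Wave $n$* is a function on an interval $I_n$ of length $3\ell_n$. We write it as $b_n+(-1)^nw_nf(\zeta)$, where $\zeta\in[-2,1]$ is the increasing affine coordinate on $I_n$, and call $f$ its profile. For even $n$ it is a piece of $r$ and $I_n$ lies on the $\xi$-axis. For odd $n$ it is a piece of $l$ and $I_n$ lies on the $\eta$-axis. When Lemma 2 is applied, waves are extended by their end values.

Use the symmetries of Section 3.2, including the reflection if $n$ is odd, to make wave $n$ equal to its profile. Since $b_{n-1}=b_n+(-1)^nw_{n-1}$, wave $n-1$ becomes a function $l$ whose profile is $\mathcal Rl$, with parameters $(\mu_n,\nu_n)$. We call these the units of wave $n$.

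For $n\ge N$, the *initial form* of wave $n$ is a blank in the units of wave $n+1$. Outside $-1\le\zeta\le\frac1{10}$ we continue it smoothly and monotonically to constant end values. These are $\frac12b_n$ at both ends for even $n$. For odd $n$ they are $4b_{n-1}$ on the left and $4b_{n-3}$ on the right. This can be done with $j$-th derivative $O(|b_n|n^{2j})$.

The last crest, wave $N-1$, is different. In the units of wave $N$, let $L$ be the value corresponding to $-p_0$. We take a smooth crest $l\ge L$ over $[0,\frac35]$ that equals $L$ near the left end of $I_{N-1}$ and for $\eta\ge\frac1{10}$, and satisfies

$$\eta(\tfrac12)=0,\qquad \eta'(\tfrac12)\le\delta,\qquad \int_0^{1/10}\big(l-\tfrac12\big)=0. \tag{11}$$

**Step 2: the data.** For even $n\ge N$ let $G_n$ be a gap of length $3\ell_n$. Since $\sum\ell_n<\infty$, we can fill an interval $(0,y_*]$ of the $\eta$-axis, from left to right, with

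$$\dots,\ G_{N+2},\ I_{N+3},\ G_N,\ I_{N+1},\ I_{N-1}.$$

Let $l^0$ be $4b_n$ on $G_n$, the initial form of each crest on its interval, and $-p_0$ beyond $y_*$. Call $G_n\cup I_{n+1}$ *cell $n$*, and add $I_{N-1}$ to cell $N$. On cell $n$,

$$(4+o(1))\,b_n\le l^0\le(1-o(1))\,b_n<0. \tag{12}$$

Define

$$\sigma(y)=\int_0^1l^0(yu^2)\,du,\qquad\text{so that}\qquad 2y\,\sigma'=l^0-\sigma. \tag{13}$$

A point $y$ of cell $n$ is comparable to $1/n$. The cells with index between $n$ and $n+n^{3/4}$ have total length $o(y)$, and $l^0=o(|b_n|)$ on all cells of higher index. Hence $\sigma=o(|b_n|)$ on cell $n$. By (12) and (13), $\sigma'<0$ on $(0,y_*]$. Beyond $y_*$, $\sigma$ continues to decrease strictly towards $-p_0$.

Next define $\Xi(y)$ by $\Xi(0)=0$, by $\Xi'=8$ outside the gaps, and by

$$\Xi'=8+\chi_n(y)\left(\frac{4b_n-\sigma(y)}{r_n(\Xi)-\sigma(y)}-8\right)\quad\text{on }G_n. \tag{14}$$

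Here $\chi_n$ is a rescaled fixed cutoff, with values in $[0,1]$, supported inside $G_n$ and equal to $1$ on its middle third. The function $r_n$ is the initial form of trough $n$, extended by $\frac12b_n$. We place $I_n$ so that it begins at the value which $\Xi$ reaches at the start of the middle third. The increment of $\Xi$ over a gap does not depend on its starting value, so $\Xi$ is well defined.

We have $4-o(1)\le\Xi'\le8+o(1)$. Hence $\Xi$ traverses $I_n$ within the middle third of $G_n$. Whenever $\Xi$ is outside the trough intervals, $\Xi'=8+o(1)$.

Now set

$$l^0(-y)=\sigma(y)\quad(0\le y\le2y_*),\qquad r^0\big(\Xi(y)-2y\big)=\sigma(y)\quad(0\le y\le y_*).$$

The two monotone branches are thus $\eta(\sigma(y))=-y$ and $\xi(\sigma(y))=\Xi(y)-2y$. Complete the data smoothly as follows.

- For $y>2y_*$, $l^0(-y)$ decreases to the constant $-p_0$ and stays at or below $\sigma(y)$.
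- For $\xi<0$, $r^0$ is positive and nonincreasing. It equals $p_0$ far to the left and vanishes to infinite order at $0$.
- Beyond $\xi_*=\Xi(y_*)-2y_*$, $r^0$ keeps decreasing, so slowly that $\frac d{dy}\xi(\sigma(y))\ge6$. It reaches a minimum $m_*\ge\max\{2\sigma(y_*),\sigma(2y_*)\}$ at a point beyond $\xi_*+2y_*$. It then increases to the constant $p_0$.

On cell $n$, each derivative of $\Xi$ is bounded by a power of $n$. Each derivative of $l^0$ and $\sigma$ is bounded by $e^{-\sqrt n}$ times a power of $n$. Since $\Xi'-2>1$, both $r^0$ and $l^0$ vanish to infinite order at $0$ and are $C^\infty$. The stated bounds hold because $m_*=o(p_0)$.

For $\xi>0$ we have $r^0(\xi)>\sigma(\xi)\ge l^0(\eta)$ whenever $\eta\le-\xi$. For $\xi\le0$ we have $r^0(\xi)\ge0\ge l^0(\eta)$, with both equalities only at the origin. So $p>0$ for $t<0$, and Proposition 1 gives (i).

The data do not depend on a chain. We now fix any chain and build a solution from it.

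**Step 3: the small cavities.** For $n\ge N$, define the *written form* of wave $n$ as follows. It is the outgoing wave of Proposition 3 when the initial form of wave $n$ meets a wave that carries $\phi_{n+1}$ and agrees for $\zeta>0$ with the initial form of wave $n+1$. By the last assertion of that proposition, this definition involves no recursion. The profile of the written form carries $\phi_n$ and agrees with the initial profile for $\zeta>0$.

*Collision $n$*, for $n\ge N$, is the solution given by Lemma 2 for written wave $n$ and initial wave $n-1$. For $n>N$ it turns wave $n-1$ into its written form. It turns wave $n$ into a third form, which we call *spent*. Both outgoing waves of collision $N$ are called spent.

The cavity of collision $n$ lies inside the characteristic rectangle with sides $I_n$ and $I_{n-1}$, and these rectangles are disjoint. For collision $N$, note that (11) gives $D_l(\frac12)=\frac1{10}<D_r(\frac12)<1$. So its fronts meet at a level below $\frac12$, and $D<1$ throughout.

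By Lemma 2, the values altered in collision $n$ remain within $O(w_n)$ of $b_n$. The one exception is spent wave $N$, for which we only know so far that it exceeds $-p_0$.

Let $\hat l$ be $l^0$ with every crest replaced by its spent form. It satisfies (12), and it has the same integral as $l^0$ over each crest interval.

**Step 4: the main cavity.** We open a cavity along the branches of Step 2, for $m_*\le s\le0$. The function $r^0$ is a trough over $[m_*,0]$ and defines $D_r$ as in Lemma 2. We define $D_l$ by (5) with $\hat l$ in place of $l$, choosing the root as follows.

By (13), $\int_{-y}^y(l^0-\sigma(y))=0$, as differentiation in $y$ shows. Let $s=\sigma(y)$. If $y$ is outside the crest intervals, then $Y=y$ solves

$$\int_{-y}^{Y}(\hat l-s)=0.$$

If $y$ lies in a crest interval, this integral is strictly decreasing in $Y$ on that interval, and at its endpoints it takes the same values as for $l^0$. It therefore has exactly one zero $Y$ there.

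Put $D_l=y+Y=(2+o(1))y$. The function $Y(s)$ is continuous and, locally for $s<0$, piecewise $C^1$. It satisfies $(\hat l-s)Y'=D_l$. Thus $X'<Y'<0$, and this is an admissible closing front that absorbs $\hat l$.

Since $D_r(\sigma(y_*))>2y_*=D_l(\sigma(y_*))$, the two fronts meet at a level $c_*<\sigma(y_*)$, after every crest has been absorbed. We take $D=\min(D_r,D_l)$.

The front $s>c_*$ emits the wave $r$ given by (4). For $y$ in a gap we have $(X,Y)=(\Xi(y),y)$, and so

$$r=\sigma+\frac{4b_n-\sigma}{\Xi'}.$$

By (14), the wave emitted on $I_n$ is exactly the initial form of trough $n$, whatever the chain.

Outside the trough intervals, $\eta'-\xi'\ge(7-o(1))/|\sigma'(y)|$. Then (6) and (13) give

$$0<s-r\le\frac{D}{\eta'-\xi'}\le\Big(\frac17+o(1)\Big)\big(\sigma(y)-l^0(y)\big).$$

Consequently

$$r\ge\tfrac23b_n\quad\text{on characteristics emitted in cell }n\text{ outside }I_n. \tag{15}$$

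The same bound holds with $n=N$ for $y>y_*$.

**Step 5: assembly.** Outside the cavities, transport $r$ and $l$ along their characteristics. The ordering in Step 2 makes this consistent. Trough $n$ is emitted in $G_n$, is written by crest $n+1$, and is spent on crest $n-1$. A crest $j>N$ arrives in its initial form, is written by trough $j+1$, is spent on trough $j-1$, and is then absorbed by the main front. The last crest collides only with trough $N$.

We must check $r\ge l$ in the liquid. On characteristics $\xi=\text{const}$ that were not emitted by the main front, the argument of Lemma 2 applies unchanged. Inside the collision rectangles it is Lemma 2 itself. Three cases remain.

- A characteristic emitted in cell $n$ outside $I_n$ meets only values $l\le(1-o(1))b_n$. These lie below the bound (15). The same applies to characteristics emitted beyond $y_*$.

- A trough crosses a gap or the region $\eta>y_*$. Trough $n$ satisfies $r\ge(1+o(1))b_n$ and meets $l\le4b_n$ there. The exception, spent trough $N$, meets only $l=-p_0$, which it exceeds.

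- Spent trough $n>N$ crosses a crest $j\le n-3$, which is still in its initial form. By B2, or by the choice of the last crest, $l\le b_{j+1}+\frac35w_{j+1}$. By (10), $b_i+\frac35w_i$ increases with even $i$. Proposition 3 and (10) then give
$$r\ge b_n+0.48\,w_n>b_{n-2}+\tfrac35w_{n-2}\ge l.$$

All values satisfy $-p_0\le l\le r\le p_0$. The void is bounded in each cavity, because one of its two incoming branches is smooth. It is $O(w_n)$ in collision $n>N$, so it is bounded overall.

By Section 4.1, (1) and (3) hold near every point except the origin, the corners of cavities, and points where a jump meets a front. This includes the points of the ray $\xi=0$, $\eta>0$, each of which has a neighbourhood free of cavities. The exceptional set is compact and countable. Such a set is removable for bounded functions, since it admits cutoffs with arbitrarily small $W^{1,1}$ norm. We have therefore constructed an entropy solution.

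It is acoustic for $t\le0$. Indeed, the main cavity opens at times $\frac12(\xi(\sigma(y))-y)>0$, and the other cavities lie in $\xi,\eta>0$.

Chains with different first terms differ at every index, because each $\Phi_n$ is injective. Their written waves $n$ then differ on a set of positive measure between collisions $n+1$ and $n$, and these sets tend to the origin. Lemma 4(a) now gives (ii).

**Step 6: the outgoing wave.** Apart from spent trough $N$, the outgoing wave is at least $(1+o(1))b_N=-(\frac14+o(1))p_0$. We examine that trough in its own units.

For the zero chain, $\xi'=-1$ and $D<1$, so (6) gives $s-r^{\rm out}<1$. In the original units the trough stays above $b_N-w_N$. Hence $\inf r^{\rm out}\ge-\frac13p_0$.

For the chain of Lemma 4(b), apply (6) at $s=\frac12$. There $D=\frac1{10}$, $l=L$ and $\eta'-\xi'\le3\delta$, so

$$\frac1{\frac12-r^{\rm out}}\le\frac1{\frac12-L}+30\,\delta.$$

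With $N$ fixed, this value of $r^{\rm out}$ tends to $L$ as $\delta\to0$, and $r^{\rm out}$ is continuous at the point in question. Since $L$ corresponds to $-p_0$, a small $\delta$ gives (iii). ■

### 5.2. The Penstock Problem

**Corollary 6.** Let $0\le2p_a<p_0<2$ and $\varepsilon>0$. There is a positive $C^\infty$ valve law $\tau$, equal to $1$ near $t=0$, for which (1)–(2) has an infinite-dimensional family of entropy solutions on $[0,1]\times[0,\frac52]$. The same problem has one entropy solution with $\sup p\le\frac53p_0$ and another with $\operatorname{ess\,sup}p\ge(2-\varepsilon)p_0$. All these solutions have the same head and discharge at the valve.

*Proof.* Decrease $\varepsilon$ so that $\varepsilon<\frac12$ and $(1-\varepsilon)p_0>2p_a$. Take the solutions of Theorem 5 and shrink space-time until all cavities and all non-constant parts of the waves have characteristic coordinates within $\frac1{100}$ of zero. Reflect them, add $1$ to $q$, and move the origin to $(x,t)=(\frac14,2)$. The background is now the steady state $r=1+p_0$, $l=1-p_0$. The incoming pulses are $r=1-l^0$ and $l=1-r^0$.

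The reservoir imposes $r=l+2p_0$. The right-going pulse is therefore the reflection of the pulse $l=1-l^0-2p_0$, which we emit from the valve near $t=\frac34$. During its passage and reflection, $\frac12p_0\le p\le\frac32p_0$. We emit the left-going pulse near $t=\frac54$.

No disturbance returns to the valve before $t=\frac52$, so $r=1+p_0$ there. The valve traces are thus smooth and common to all solutions. They satisfy $q\ge1-\frac12p_0>0$ and $p\ge\frac12(1-\varepsilon)p_0>p_a$. The last relation in (2) then defines $\tau$.

During the interaction $p\le p_0$. Afterwards the wave $l=1-r^{\rm out}$ reaches the reservoir near $t=\frac94$ and returns as $r=1+2p_0-r^{\rm out}$. No new cavity forms, since $r\ge1+p_0\ge l$. In this wave

$$p\le\tfrac12\,(3p_0-r^{\rm out}),$$

with equality once it has separated from the incident pulse. Theorem 5(iii) gives the two peak values. ■

For a horizontal, frictionless version of the penstock in [1], the static head is 300 m and the Joukowsky rise is 254.8 m. With a vapour head of $-10$ m, this gives $p_0\approx1.22$ and $p_a\approx0.04$. A single smooth valve law is then compatible both with a peak head below 507 m and with a peak head above 609 m.

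## 6. DISCUSSION

### 6.1. Consequences for Certificates

Consider any error bound that vanishes whenever the weak equations, the entropy inequalities, the initial and boundary conditions and the valve measurements are all satisfied exactly. For the problem of Corollary 6, such a bound is false both in $L^2$ and for the peak pressure. Whichever solution is declared the true one, another solution has zero residual and positive error. Changing the network architecture cannot repair this.

Proposition 1 gives the complementary fact. If the frictionless single-phase solution on the line keeps a positive margin, no cavitating entropy solution competes with it. Checking the margin a posteriori is therefore legitimate in that setting.

### 6.2. Limitations

Friction is omitted. It couples the two Riemann invariants and destroys the exact formulas of Section 4, and we have not proved the result in its presence.

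The valve law is smooth but has infinitely many oscillations. It also opens the valve beyond its initial setting, by a factor of about 2.3 in the numerical example. Uniqueness for analytic or generic laws remains open.

The higher pressure peak is narrow, and we give no lower bound on its duration. We also do not know whether viscosity or free gas selects one of the solutions in a vanishing limit.

## 7. CONCLUSION

In the frictionless cut-off model, a smooth transient with a positive margin is uniquely determined, but uniqueness can fail from the instant the vapour pressure is reached. The failure survives all convex entropy conditions, is infinite-dimensional, and can change the peak pressure by almost a third of the static margin. A certified estimator for column separation in this model must therefore restrict the admissible inputs, or use information beyond the conservation laws, their entropy inequalities and the valve record.

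## APPENDIX A. SUPPORTING DETAILS FOR SECTION 4

**A.1 Existence of blanks.** At either base point, let $l=\eta/k$ on a neighbourhood of $[0,kc]$. Continue with $l'>0$ to a maximum slightly above $c$, and then with $l'<0$ to a value $l(\mu)$ slightly below $c$. Balance the areas above and below $c$ to obtain B2.

Since $c/\nu=\frac35$, the profile $f=\mathcal Rl$ has $0.4<f(0)<0.412$. Condition B3 asks $f$ to rise to $0.99$ on $[0,\frac1{100}]$ with mean value $0.495$, and to continue as $99\xi$ up to $\frac1{10}$. The mean lies strictly between the end values, so a smooth increasing interpolation exists. Outside $[-1,\frac1{10}]$, any smooth bounded monotone continuation will do.

For nearby $(\mu,\nu)$, keep $f$ on $\xi\ge0$. On $\xi<0$, restore B1 and then the integral in B2 by two corrections supported where $f'\ne0$. They tend to zero in $C^\infty$ as $(\mu,\nu)$ tends to the base point. Monotonicity and the strict inequalities therefore persist, and all derivatives remain uniformly bounded.

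**A.2 Proof of Lemma 4.** We use the Lyapunov–Perron method. Put $\Psi_j=\Phi_{N+2j+2}\circ\Phi_{N+2j+1}$ for $j\ge0$. Let $\mathsf T$ be the derivative at $0$ of the same composition at the base parameters. By (7), $\|\mathsf T\psi\|_{C^2}\le C\|\psi\|_{C^1}$, so $\mathsf T$ is compact on $\mathcal V$ by the Arzelà–Ascoli theorem.

Choose $\rho\in(0,1)$ that is not the modulus of an eigenvalue. The Riesz decomposition gives an invariant splitting $\mathcal V=E_s\oplus E_u$, with $\dim E_u<\infty$ and projections $P_s,P_u$. For some $\rho_1<\rho<\rho_2$,

$$\|\mathsf T^jP_s\|\le C\rho_1^{\,j},\qquad\|\mathsf T^{-j}P_u\|\le C\rho_2^{-j}\qquad(j\ge0).$$

Write $\Psi_j=\mathsf T+R_j$, so that $R_j(0)=0$. Fix a small $\beta>0$, depending only on $\mathsf T$ and $\rho$. By the joint $C^1$ dependence in Proposition 3, all $R_j$ are $\beta$-Lipschitz on a common ball about $0$ once $N$ is large.

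(a) For small $\theta\in E_s$, consider the equations

$$u_j=\mathsf T^j\theta+\sum_{0\le i<j}\mathsf T^{j-1-i}P_sR_i(u_i)-\sum_{i\ge j}\mathsf T^{j-1-i}P_uR_i(u_i).$$

In the norm $\sup_j\rho^{-j}\|u_j\|_{C^2}$, the right side is $C\beta$-Lipschitz and maps a small ball into itself. Its fixed point satisfies $u_{j+1}=\Psi_j(u_j)$. It has $u_0=\theta+g_0(\theta)$, where $g_0$ takes values in $E_u$, is $1$-Lipschitz and vanishes at $0$. Setting $\phi_{N+2j}=u_j$ defines a chain.

(b) Let $g_1$ be the corresponding function for the sequence $(\Psi_j)_{j\ge1}$. Choose $\omega\in C_c^\infty(\mathbb R)$ with $\min\omega''=\omega''(0)=\delta-1$, and put

$$\psi_h(s)=h^2\,\omega\big((s-\tfrac12)/h\big).$$

Then $\|\psi_h\|_{C^1}=O(h)$. For small $e\in E_u$, estimate (7) gives

$$\Psi_0(\psi_h+e)=\mathsf Te+R(e),\qquad\|R(e)\|_{C^2}\le\beta\|e\|_{C^2}+Ch,$$

with $R$ continuous. This point lies on the graph of $g_1$ exactly when

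$$e=\mathsf T^{-1}\big(g_1(P_sR(e))-P_uR(e)\big).$$

For a suitable $C'$ and all small $h$, the right side maps the ball of radius $C'h$ in the finite-dimensional space $E_u$ into itself. Brouwer's theorem provides a solution $e$. Once $h$ is small enough that $C'h<\delta$ and $\|\psi_h+e\|_{C^1}<\delta_0$, the function $\phi_N=\psi_h+e$ lies in $\mathcal U$, starts a chain, and satisfies $1+\phi_N''(\frac12)\le2\delta$. ■
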